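\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\VC}{\mathcal{V}_C}
\newcommand{\eps}{\varepsilon}
\newcommand{\lARZ}{\lambda_1^{\mathrm{ARZ}}}

\title{A short proof of the first-order correction\\
for a relaxed third-order traffic flow model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Macroscopic traffic models of different order are linked by relaxation limits.
Gerster and Visconti relaxed a third-order model with dynamic hesitation to the
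Aw-Rascle-Zhang model and computed the first-order correction by a chain of
Chapman-Enskog and Taylor expansions. We obtain their theorem from one exact
identity for the deviation of the velocity from equilibrium. The identity
requires only the chain rule and the mean value theorem. It contains the
relaxation parameter as a factor, so that its terms are needed at leading order
only. We also determine for which sign of the source term the correction is
dissipative.
\end{abstract}

\section{Introduction}

Macroscopic descriptions of traffic differ in which quantities are prescribed
and which evolve. In the model of Lighthill, Whitham and Richards~\cite{LW,R},
the density determines the velocity. The Aw-Rascle-Zhang (ARZ)
model~\cite{AR,Z} lets the velocity evolve, but ties the hesitation of drivers
to the density. The third-order model (TOM) of Gerster and
Visconti~\cite{GV25} gives the hesitation an equation of its own.

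A stiff source term leads from a richer model back to a simpler one, and the
first-order correction in the relaxation parameter indicates whether this limit
is stable~\cite{CLL}. The main result of Gerster and
Visconti~\cite[Th.~4.1]{GV25} identifies this correction for the passage from
the TOM to the ARZ model. Their proof starts from a Chapman-Enskog ansatz for
the third conserved variable and solves for its corrector. The expansion is then
converted into one for the hesitation, passed through a second-order Taylor
formula and inserted into each flux. Their later work on a related
model~\cite[Lem.~4.1, Th.~4.2]{GV26} takes the same steps.

The purpose of this note is to remove these intermediate expansions. Both
conservation laws see the relaxation only through the velocity. Along vehicle
trajectories, the deviation of the velocity from equilibrium is \emph{exactly}
the relaxation parameter times an explicit expression. The theorem follows by
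evaluating this expression at equilibrium.

The ingredients are classical. Solving a balance law for its stiff term and
evaluating the other terms at equilibrium is the first step of the Maxwellian
iteration of Ikenberry and Truesdell~\cite{IT}. Marques and
M\'endez~\cite{MM} applied it to kinetic traffic models, and Zhao and
Yong~\cite{ZY} used it as a simpler substitute for the Chapman-Enskog expansion
in lattice Boltzmann methods. The description of ARZ-type systems along
trajectories is standard~\cite{AKMR}, and it appears in~\cite[Th.~4.2]{GV25} for
a non-conservative relaxation. Our contribution is the resulting proof of the
conservative case through the identity~\eqref{exact} below.

Section~\ref{SecModel} recalls the model and fixes the meaning of the
asymptotic statements. Section~\ref{SecMain} contains the theorem and its proof.
Section~\ref{SecFurther}, which is not needed for that proof, discusses
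dissipativity and the two other relaxations considered in~\cite{GV25}.

\section{The third-order model with relaxation}\label{SecModel}

Let $\rho$, $v$ and $h$ denote density, velocity and hesitation. The model is
specified by continuously differentiable functions $q$ and $\hh$, together with
an equilibrium hesitation $\HH$ of the same regularity. In the variables
\[
z=\rho\big(v+q(h)\big)
\quad\text{and}\quad
w=\rho\big(h-\hh(\rho)\big),
\]
the relaxed system of~\cite{GV25} is
\begin{equation}\label{TOM}
\begin{cases}
\begin{aligned}
\partial_t\rho+\partial_x(\rho v)&=0,\\
\partial_t z+\partial_x(zv)&=0,\\
\partial_t w+\partial_x(wv)&=-\frac{\WW(\rho)-w}{\eps}
\end{aligned}
\end{cases}
\text{with}\quad
\WW(\rho)\coloneqq\rho\big(\HH(\rho)-\hh(\rho)\big).
\end{equation}
The second flux is written there as $zv=z^2/\rho-zq(h)$. We consider classical
solutions with $\rho>0$. The further standing assumptions $z>0$, $q'>0$ and
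$\hh'>0$ of~\cite{GV25} enter only statements about signs. We allow $\eps\neq0$
to have either sign, and $\eps>0$ is the case of~\cite{GV25}. The equilibrium
velocity and the distance from equilibrium are
\[
V\coloneqq\frac{z}{\rho}-q\big(\HH(\rho)\big)
\quad\text{and}\quad
\delta\coloneqq h-\HH(\rho)=\frac{w-\WW(\rho)}{\rho}.
\]
In the notation of~\cite{GV25}, $V=v\big(\rho,z,\WW(\rho)\big)$. Replacing $v$
by $V$ in the first two equations gives the ARZ model with pressure
$P=q\circ\HH$.

A first-order correction describes solutions that are \textbf{near
equilibrium} as $\eps\to0$, i.e.
\begin{equation}\label{NE}\tag{NE}
\delta,\ \partial_t\delta,\ \partial_x\delta=\OO(\eps)
\quad\text{and}\quad
\rho,\ \rho^{-1},\ z,\ \partial_x\rho,\ \partial_xz=\OO(1).
\end{equation}
This is part of the Chapman-Enskog ansatz
$w=\WW(\rho)+\eps w^{(1)}+\OO(\eps^2)$ of~\cite{GV25}, which is differentiated
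term by term while $\rho$, $z$ and their derivatives are of order one. We do not
need the existence of a corrector $w^{(1)}$.

As in~\cite{GV25}, the \textbf{first-order correction} is obtained by expanding
the fluxes at a given density. Thus, a term $\OO(\eps^2)$ in a conservation law
stands for the $x$-derivative of a flux of that order. Constants and the required
smallness of $|\eps|$ may depend on the bounds in~\eqref{NE} and on the value of
$\rho$. Remark~\ref{RemUniform} gives uniform bounds, also for the
differentiated remainder.

\section{Relaxation to the Aw-Rascle-Zhang model}\label{SecMain}

\begin{theorem}[Gerster and Visconti {\cite[Th.~4.1]{GV25}}]\label{Main}
Suppose that $q$ is twice differentiable near $\HH(\rho)$. Then the first-order
correction of system~\eqref{TOM} is
\begin{equation}\label{correction}
\begin{cases}
\begin{aligned}
\partial_t\rho+\partial_x(\rho V)
&=\eps\,\partial_x\big(\rho\mu(\rho)\,\partial_xV\big)+\OO(\eps^2),\\
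\partial_t z+\partial_x(zV)
&=\eps\,\partial_x\big(z\mu(\rho)\,\partial_xV\big)+\OO(\eps^2),
\end{aligned}
\end{cases}
\end{equation}
where
$\mu(\rho)\coloneqq\rho\,q'\big(\HH(\rho)\big)\big(\hh'(\rho)-\HH'(\rho)\big)$.
If $\HH'(\rho)<\hh'(\rho)$, both coefficients $\rho\mu(\rho)$ and $z\mu(\rho)$
are positive.
\end{theorem}

\begin{proof}
Write $D=\partial_t+v\partial_x$ and omit the argument $\rho$. The continuity
equation gives $D\rho=-\rho\,\partial_xv$ and turns the third equation
of~\eqref{TOM} into $\delta=\eps D(w/\rho)$. Since $w/\rho=\HH-\hh+\delta$, the
mean value theorem yields, for some $\xi$ between $\HH$ and $h$, the exact
identity
\begin{equation}\label{exact}
V-v=q(h)-q(\HH)=q'(\xi)\,\delta
=\eps\,q'(\xi)\Big[\rho\,(\hh'-\HH')\,\partial_xv+D\delta\Big].
\end{equation}
By~\eqref{NE}, we have $D\delta=\OO(\eps)$ and $\partial_xV=\OO(1)$. Both
$q'(\xi)$ and $q'(h)$ equal $q'(\HH)+\OO(\eps)$, because $q'$ is differentiable
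at $\HH$. In particular,
\[
\partial_xV-\partial_xv
=q'(h)\,\partial_x\delta+\big(q'(h)-q'(\HH)\big)\HH'\,\partial_x\rho=\OO(\eps).
\]
Hence~\eqref{exact} states that $v=V-\eps\mu\,\partial_xV+\OO(\eps^2)$. As the
two fluxes are $\rho v$ and $zv$, this is~\eqref{correction}. The last assertion
follows from $\rho,z,q'>0$.
\end{proof}

The second derivative of $q$ served only to ensure
$q'(y)-q'(\HH)=\OO(|y-\HH|)$. The theorem therefore also holds if $q'$ is merely
Lipschitz continuous, and the constants are then uniform on compact ranges of
positive densities. Since~\eqref{exact} involves no ansatz, it also gives an
error bound for actual solutions.

\begin{remark}\label{RemUniform}
Let $q$, $\hh$ and $\HH$ be smooth. Consider solutions of~\eqref{TOM} that take
values in a fixed compact set of states with $\rho>0$ and are bounded in
$C^k_{t,x}$, $k\geq2$, uniformly in $\eps$. Then $\delta=\eps D(w/\rho)$ is
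$\OO(\eps)$ in $C^{k-1}$, so~\eqref{NE} holds automatically. In~\eqref{exact} we
may take $q'(\xi)=\bar q\coloneqq\int_0^1q'(\HH+\theta\delta)\,\mathrm{d}\theta$,
which gives
\[
V-v-\eps\mu\,\partial_xV
=\eps\Big[\big(\bar q-q'(\HH)\big)\rho\,(\hh'-\HH')\,\partial_xv
-\mu\,\partial_x(\bar q\,\delta)+\bar q\,D\delta\Big].
\]
The difference $\bar q-q'(\HH)$ is $\delta$ times a smooth function of the state.
Thus the right-hand side is $\OO(\eps^2)$ in $C^{k-2}$. For $k=3$, the
remainders in~\eqref{correction} are themselves $\OO(\eps^2)$ in the supremum
norm. Like~\cite{GV25}, we make no claim on the existence of such families of
solutions.
\end{remark}

\section{Stability and further relaxation terms}\label{SecFurther}

\subsection{The sub-characteristic condition}

Without its source term, system~\eqref{TOM} transports $z/\rho$ and $w/\rho$
with speed $v$. It is therefore triangular in the variables
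$(\rho,z/\rho,w/\rho)$, and the remaining speed is $\partial_\rho(\rho v)$. The
same argument applies to the ARZ model. At equilibrium, the speeds other than $V$
are
\[
\lambda_1=V-\rho\,q'(\HH)\,\hh'<V
\quad\text{and}\quad
\lARZ=V-\rho\,q'(\HH)\,\HH'.
\]
In particular, $\mu=\lARZ-\lambda_1$. The \textbf{sub-characteristic condition}
is
\begin{equation}\label{SC}\tag{SC}
\lambda_1\leq\lARZ\leq V.
\end{equation}
For $\uu=(\rho,z)^{\mathrm T}$, the correction in~\eqref{correction} equals
$\partial_x(B\,\partial_x\uu)$ with the diffusion matrix
$B=\eps\mu\,\uu\,(\nabla_\uu V)^{\mathrm T}$. We call it \textbf{dissipative} if
the eigenvalues of $B$ are non-negative. The following computation is the one
that Gerster and Visconti carry out for their later
model~\cite[Th.~4.2, Rem.~4.3]{GV26}.

\begin{corollary}\label{CorSC}
The eigenvalues of $B$ are $0$ and
$-\eps\big(\lARZ-\lambda_1\big)\big(V-\lARZ\big)$. For $\eps<0$, the correction
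is dissipative if and only if~\eqref{SC} holds. For $\eps>0$, it is not
dissipative if both inequalities in~\eqref{SC} are strict.
\end{corollary}

\begin{proof}
The matrix $B$ has rank at most one. Its trace is
$\eps\mu\,\uu\cdot\nabla_\uu V$, and
$\uu\cdot\nabla_\uu V=-\rho P'(\rho)=\lARZ-V$. The factors $\lARZ-\lambda_1$ and
$V-\lARZ$ have a positive sum, so their product is non-negative exactly when both
are.
\end{proof}

The sign of $\eps$ has a direct interpretation. We have
$D\delta=\delta/\eps-\rho(\hh'-\HH')\partial_xv$, so the source term attracts to
equilibrium for $\eps<0$ and repels from it for $\eps>0$. The formula
of~\cite[Th.~4.1]{GV25} is correct as printed. However, the equivalence
of~\eqref{SC} and dissipativity, which is stated after that theorem, requires the
attracting sign. This is the sign chosen for the source term in~\cite{GV26}.

\subsection{Non-conservative relaxation and prescribed velocities}

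The same reasoning gives the expansions in~\cite[Ths.~4.2 and~4.3]{GV25}. In the
first of these, the equation for $z$ is replaced by
$Dv=\rho\,q'(h)\hh'\partial_xv$, and $q$ is three times differentiable. The
relation $\delta=\eps\rho(\hh'-\HH')\partial_xv+\eps D\delta$ does not use the
second equation and remains valid. Under~\eqref{NE}, inserting it into
$q'(h)=q'(\HH)+q''(\HH)\delta+\OO(\delta^2)$ gives
\[
Dv-\rho\,q'(\HH)\hh'\,\partial_xv=-\eps\rho\gamma\,(\partial_xv)^2+\OO(\eps^2)
\quad\text{for}\quad
\gamma\coloneqq\rho\,q''(\HH)\,\hh'\,(\HH'-\hh').
\]
We do not revisit the interpretation of this equation by viscosity solutions.

In the second, $\rho$ and $w$ are conserved, and the velocity relaxes to a given
$C^1$ function $\VC(\rho,h)$ according to
$Dv=\rho\,q'(h)\hh'\partial_xv-e/\eps$, where $e\coloneqq v-\VC$. Here
$Dh=\hh'D\rho$, and the counterpart of~\eqref{exact} is
\[
e=\eps\big[\kappa\,\partial_xv-De\big]
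\quad\text{for}\quad
\kappa\coloneqq\rho\big(q'(h)\hh'+\partial_\rho\VC+\hh'\,\partial_h\VC\big).
\]
If the states stay in a compact set and the first derivatives of $e$ are
$\OO(\eps)$, then $e=\eps\kappa\,\partial_x\VC+\OO(\eps^2)$. Consequently,
\[
\partial_tu+\partial_x(u\,\VC)
=-\eps\,\partial_x\big(u\kappa\,\partial_x\VC\big)+\OO(\eps^2)
\quad\text{for}\quad u\in\{\rho,w\},
\]
and the correction vanishes if $\kappa\equiv0$.

\section{Summary}

The first-order correction of Gerster and Visconti follows from the exact
velocity identity~\eqref{exact}. The proof needs no corrector, no transfer of
expansions between variables and no second-order Taylor formula, and it treats
both conservation laws at once. It also provides an explicit remainder and is
valid for either sign of the source term. For the attracting sign, the correction
is dissipative precisely under the sub-characteristic condition.

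\end{document}
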